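# Approximating Hose Demand Sets by Finite Scenario Lists in Single-Commodity Robust Network Design

Claude

*Autonomous unpublished manuscript*

In single-commodity robust network design, cut-set inequalities are easy to separate for a finite scenario list and NP-hard to separate for a Hose polytope. We ask how well a short list of Hose scenarios can replace the polytope when the list is chosen with full knowledge of the instance. For each $K\ge2$ we construct networks with at most $n$ nodes, unit costs and demand intervals $[-1,1]$ in which every list of $K$ scenarios underestimates the optimum by a factor $\Omega(\sqrt{\log n}/(\log K\log\log n))$. For any fixed factor, $\exp(\Omega(\sqrt{\log n/\log\log n}))$ scenarios can be necessary. Conversely, if all intervals are symmetric about zero, then $n^{o(1)}$ scenarios recover a constant fraction of the linear programming bound. In geometric terms, every $n$-point subset of $\ell_1$ embeds with constant average distortion into $\ell_1^K$ for $K=n^{o(1)}$, but polylogarithmic $K$ does not suffice in general.

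## 1 Introduction

An instance of the single-commodity robust network design problem (sRND) consists of an undirected graph, edge costs and a set of supply and demand vectors, called scenarios. We must buy integer edge capacities of minimum cost that allow each scenario, on its own, to be routed as a single-commodity flow.

Cacchiani, Jünger, Liers, Lodi and Schmidt [3] solve this problem for explicit scenario lists and for a single-commodity version of the Hose model [6], in which the balance of each node ranges over an interval. They separate cut-set inequalities with one minimum cut computation per listed scenario, and they prove that separation is NP-hard in the Hose case (see also Chekuri et al. [5]). They find it impractical to list all vertices of a Hose polytope. Short lists are nevertheless useful, and their Hose algorithm works with batches of ten scenarios.

This raises the question of how much of a Hose polytope a short list can capture. Any list taken from the polytope gives a lower bound on the Hose optimum, and scenario generation methods [19] rely on such bounds. We consider the best possible list, which may depend on the graph and on the costs. Our negative results therefore hold for every selection rule and need no complexity assumption.

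Cut problems are closely related to $\ell_1$ metrics [11], and our question turns out to concern dimension reduction. A list of $K$ scenarios corresponds to a map into $\ell_1^K$ that expands no distance, and its quality is the *average* distance that the map retains. This is average distortion in the sense of Rabinovich [15]. The theorem of Arora, Rao and Vazirani [1] gives average distortion $O(\sqrt{\log n})$ for $n$-point subsets of $\ell_1$ already when $K=1$. The hypercube gives a lower bound of $\Omega(\sqrt{(\log n)/K})$, which becomes trivial at $K=\log n$.

If *every* distance must be preserved up to a factor $\alpha$, then dimension $n^{\Omega(1/\alpha^2)}$ is necessary. This was shown by Brinkman and Charikar [2]; see also Regev [16]. However, Naor [13] points out that the known hard sets embed into the line with constant average distortion. His survey leaves average dimension reduction in $\ell_1$ open (see Question 27 and the discussion around it). We know of no earlier result that excludes polylogarithmic dimension or attains subpolynomial dimension.

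**Our contribution.** We do both. Call an instance a *unit instance* if all costs are 1 and all intervals are $[-1,1]$. These are the intervals of the `zero-one` class in [3].

1. For each $K\ge 2$, there are unit instances with at most $n$ nodes in which every list of $K$ scenarios loses a factor $\Omega(\sqrt{\log n}/(\log K\log\log n))$. This holds for the integer optimum and for the linear programming (LP) bound (Corollary 8). For the LP bound of unit instances, polylogarithmically many scenarios thus improve the worst-case guarantee of a single scenario by at most a factor $O((\log\log n)^2)$.
2. For every fixed factor $\alpha\ge2$, unit instances can require $\exp(\Omega(\sqrt{\log n/\log\log n}))$ scenarios (Corollary 8). If nodes without demand are allowed and only the number $t$ of terminals is counted, then $t^{\Omega(1/(\alpha^2\log\alpha))}$ scenarios can be necessary (Theorem 7).
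3. For symmetric intervals, some list of $n^{o(1)}$ scenarios attains a constant fraction of the LP bound (Corollary 12).

Theorems 7 and 11 give the corresponding statements for subsets of $\ell_1$. The lower bound also excludes arbitrary subspaces of $\ell_1$ of polylogarithmic dimension, since a $k$-dimensional subspace embeds into $\ell_1^{O(k\log k)}$ with constant distortion [18]. We do not determine the exact growth rate between the bounds in items 2 and 3.

**General notation and problem definition.** The graph $G=(V,E)$ is connected, it has $n$ nodes, and its costs $c_e$ are nonnegative. For a scenario set $\mathfrak D$, the cut-set relaxation of [3] is

$$\mathrm{LP}(\mathfrak D):=\min\Big\{c^Tu \;\Big|\; u\ge0,\ \sum_{e\in\delta(S)}u_e\ge\Big|\sum_{i\in S}b_i\Big|\ \text{ for all } S\subseteq V,\ b\in\mathfrak D\Big\}.$$

We write $\mathrm{OPT}(\mathfrak D)$ for the minimum over integer $u$. A nonzero vector $w\in\mathbb R^V_{\ge0}$ defines the *symmetric Hose polytope*

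$$\mathfrak H:=\Big\{b\in\mathbb R^V \;\Big|\; |b_i|\le w_i \text{ for all } i\in V,\ \sum_{i\in V}b_i=0\Big\}.$$

Let $\mathrm{LP}_K$ be the maximum of $\mathrm{LP}(\mathfrak D)$ over all lists $\mathfrak D\subseteq\mathfrak H$ of at most $K$ scenarios. Then $\mathrm{LP}_K\le\mathrm{LP}(\mathfrak H)$, with equality once $K$ reaches the number of vertices of $\mathfrak H$. We use $\log$ for the binary and $\ln$ for the natural logarithm.

**Organisation of the article.** Section 2 translates scenario lists into embeddings. Section 3 constructs the hard instances, and Section 4 proves the upper bound.

## 2 Scenario Lists and Embeddings into $\ell_1$

In the dual of the flow formulation, every scenario has its own node potential. We regard $K$ potentials as one map into $\mathbb R^K$.

**Definition 1.** *A map $F$ from a metric space $(\mathcal X,d)$ to $\ell_1^K$ is* nonexpansive *if $\|F(x)-F(y)\|_1\le d(x,y)$ for all $x,y$. For independent points $X,X'$ with distribution $\pi$, let*

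$$\operatorname{avg}_\pi(F):=\mathbb E\|F(X)-F(X')\|_1 .$$

*The* average distortion *of a nonexpansive map $F$ is $\mathbb E\,d(X,X')/\operatorname{avg}_\pi(F)$.*

For a symmetric Hose instance, we give $V$ the shortest path metric and the distribution $\pi_i=w_i/w(V)$, where $w(V)=\sum_iw_i$. Let $\beta_K$ be the maximum of $\operatorname{avg}_\pi(F)$ over all nonexpansive $F:V\to\ell_1^K$.

**Lemma 2.** *For every $K\ge1$ we have $\frac12w(V)\beta_K\le \mathrm{LP}_K\le w(V)\beta_K$.*

*Proof.* Let $\mathfrak D=\{b^1,\dots,b^K\}$. By [3, Theorem 2], $\mathrm{LP}(\mathfrak D)$ is the minimum of $\sum_ec_e\max_q|f^q_e|$, where each $f^q$ is a signed flow with balances $b^q$. Linear programming duality gives

$$\mathrm{LP}(\mathfrak D)=\max\Big\{\sum_{q=1}^K\langle b^q,F_q\rangle \;\Big|\; \sum_{q=1}^K|F_q(i)-F_q(j)|\le c_{ij}\ \text{ for all }\{i,j\}\in E\Big\}.$$

The constraints say exactly that $F=(F_1,\dots,F_K)$ is nonexpansive. To obtain $\mathrm{LP}_K$, we also maximize over each $b^q\in\mathfrak H$. For $f\in\mathbb R^V$, dualizing the balance equation yields

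$$\max_{b\in\mathfrak H}\langle b,f\rangle=w(V)\min_{a\in\mathbb R}\mathbb E|f(X)-a|.$$

The minimum is at most $\mathbb E|f(X)-f(X')|$. By the triangle inequality, it is at least half of that value. Summing over the coordinates of $F$ proves the claim. □

It follows from [1] that every $n$-point subset of $\ell_1$, with the uniform distribution and with repeated points allowed, has a nonexpansive map to $\mathbb R$ of average distortion $O(\sqrt{\log n})$. Composing this map with an optimal $F$ for large $K$ gives our benchmark.

**Corollary 3.** *If all intervals are $[-1,1]$, then $\mathrm{LP}(\mathfrak H)\le O(\sqrt{\log n})\cdot\mathrm{LP}_1$.* □

## 3 Hose Instances that Require Long Scenario Lists

We place the terminals in a subspace of $\ell_1^M$ spanned by random sign vectors. Every *linear* contraction from $\ell_1^M$ to $\ell_1^K$ shrinks typical distances in this subspace. This obstruction is classical: Figiel, Johnson and Schechtman [8] prove exponential rank bounds of this kind for operators on $L_1$. It is also classical that averaging derivatives turns Lipschitz maps into linear ones, an idea of Lindenstrauss [10].

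Averaging over a grid in all $M$ dimensions would take exponentially many points in $M$. The main step of our construction is to average in only a few directions at each scale. We split the coordinates in half repeatedly, and we refine the two halves separately.

Throughout this section, we fix a real $\alpha\ge2$ and an integer $K\ge2$. We set

$$N:=\lceil(35\alpha)^2\ln K\rceil,\qquad L:=\lceil\log(NK)\rceil,\qquad M:=2^L,$$

$$k:=\big\lceil\sqrt{N/\ln K}\,\big\rceil,\qquad r:=14N^2L,\qquad Q:=2kr^4 .$$

### 3.1 The Obstruction for Linear Maps

**Lemma 4.** *There are $\omega_1,\dots,\omega_M\in\{-1,1\}^N$ such that all $h_1,\dots,h_M$ in the unit ball of $\ell_1^K$ satisfy*

$$\sum_{q=1}^K\Big\|\sum_{j=1}^Mh_{jq}\,\omega_j\Big\|_2\le 6M\sqrt{\ln K}.$$

*Proof.* By convexity, it suffices to consider the $(2K)^M$ choices in which every $h_j$ is a signed unit vector. Let $\Theta$ be a $\frac12$-net of the Euclidean unit sphere in $\mathbb R^N$ with $|\Theta|\le5^N$. The left hand side is at most

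$$2\max_{\theta_1,\dots,\theta_K\in\Theta}\ \sum_{j,q}h_{jq}\langle\theta_q,\omega_j\rangle .$$

Choose all entries of the $\omega_j$ as independent uniform signs. For fixed $h$ and $\theta$, the last sum is a linear combination of these signs whose squared coefficients add up to $M$. By Hoeffding's inequality, it exceeds $3M\sqrt{\ln K}$ with probability at most $K^{-4.5M}$. There are at most $(2K)^M5^{NK}\le(10K)^M<K^{4.5M}$ pairs $(h,\theta)$, so some choice of signs works for all of them. □

We fix such vectors. For $I\subseteq\{1,\dots,M\}$, define the linear map $W_I:\mathbb R^N\to\mathbb R^M$ by

$$(W_Ia)_j:=\begin{cases}\langle a,\omega_j\rangle&\text{if } j\in I,\\ 0&\text{otherwise,}\end{cases}$$

and let $W:=W_{\{1,\dots,M\}}$. Note that $\|W_Ia\|_1\le|I|\,\|a\|_1$.

### 3.2 A Small Point Set that Forces Linear Behavior

Halving $\{1,\dots,M\}$ repeatedly produces a binary tree of *blocks*. The root has depth $0$ and the singletons have depth $L$. We write $\ell(I)$ for the depth of a block $I$ and define the step lengths

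$$s_\ell:=r^{2(L+1-\ell)}\qquad\text{for }\ell=0,\dots,L+1 .$$

Let $\mathcal F_j$ consist of the blocks that contain $j$ and of their siblings, so that $|\mathcal F_j|=2L+1$. Our point set is

$$\mathcal X:=\bigcup_{j=1}^M\Big\{\sum_{I\in\mathcal F_j}s_{\ell(I)+1}W_Iz_I \;\Big|\; z_I\in\mathbb Z^N,\ \|z_I\|_\infty\le2Q\Big\}\subseteq\mathbb Z^M,$$

equipped with the $\ell_1$ metric.

Let $\xi$ be uniformly distributed on $\{0,\dots,r^3-1\}^N$. Small integer shifts hardly change its distribution. In terms of the total variation distance,

$$\mathrm{TV}(\xi+a,\xi+a')\le\|a-a'\|_1/r^3\qquad\text{for } a,a'\in\mathbb Z^N. \tag{1}$$

Given a nonexpansive map $F:\mathcal X\to\ell_1^K$, we define

$$g(z):=\frac1{s_1}\,\mathbb E\,F\big(s_1W(z+\xi)\big)\qquad\text{for } z\in\{0,\dots,Q\}^N .$$

We extend $g$ to $[0,Q]^N$ by multilinear interpolation on each unit cell. The next lemma shows that its derivative almost has the form treated in Lemma 4.

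**Lemma 5.** *For every $y$ in the interior of a unit cell, there are $h_1,\dots,h_M$ in the unit ball of $\ell_1^K$ with*

$$\sum_{i=1}^N\Big\|\frac{\partial g}{\partial y_i}(y)-\sum_{j=1}^M\omega_{ji}h_j\Big\|_1\le\frac M2 .$$

*Proof.* For a random point $X$ and a vector $v$, write $\Delta(X,v):=\mathbb E[F(X+v)-F(X)]$. As long as all points involved lie in $\mathcal X$, we have

$$\Delta(X,v+v')=\Delta(X,v)+\Delta(X+v,v'),\tag{2}$$

$$\|\Delta(X,v)-\Delta(Y,v)\|_1\le2\,\mathbb E\|X-Y\|_1,\tag{3}$$

$$\|\Delta(X,v)-\Delta(Y,v)\|_1\le2\,\mathrm{TV}(X,Y)\,\|v\|_1.\tag{4}$$

The last two rules use that $F$ is nonexpansive.

Let $z$ be the lowest corner of the cell containing $y$. Take an independent copy $\xi_I$ of $\xi$ for every block $I$. We attach a random point $X_I$ to each block. At the root, $X_{\rm root}:=s_1W(z+\xi_{\rm root})$. If $I$ has depth $\ell$ and halves $I',I''$, then

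$$X_{I'}:=X_{I''}:=X_I+s_{\ell+2}\big(W_{I'}\xi_{I'}+W_{I''}\xi_{I''}\big).$$

Every point used below involves only the blocks of one family $\mathcal F_j$, with coefficients of absolute value at most $Q+r^3+r^2\le2Q$. Hence it lies in $\mathcal X$.

We define

$$h_j:=\Delta(X_{\{j\}},s_Le_j)/s_L,$$

so that $\|h_j\|_1\le1$. Now fix $i\in\{1,\dots,N\}$. For a block $I$ of depth $\ell$, let

$$D_I:=\Delta(X_I,s_\ell W_Ie_i)/s_\ell .$$

*Splitting a block.* Let $I$ have depth $\ell<L$ and halves $I',I''$. Put $Y:=X_{I'}$, $\sigma:=s_{\ell+1}$, $v':=W_{I'}e_i$, $v'':=W_{I''}e_i$ and $v:=v'+v''$. We pass from $D_I$ to $D_{I'}+D_{I''}$ in three steps.

First, $\|Y-X_I\|_1\le s_{\ell+2}Nr^3|I|=s_\ell N|I|/r$. By (3),

$$\big\|D_I-\Delta(Y,s_\ell v)/s_\ell\big\|_1\le2N|I|/r .$$

Second, (2) gives $\Delta(Y,s_\ell v)=\sum_{p=0}^{r^2-1}\Delta(Y+p\sigma v,\sigma v)$. Adding $p\sigma v$ to $Y$ amounts to adding $pe_i$ to $\xi_I$. By (1) and (4),

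$$\big\|\Delta(Y,s_\ell v)/s_\ell-\Delta(Y,\sigma v)/\sigma\big\|_1\le2|I|/r .$$

Third, $\Delta(Y,\sigma v)=\Delta(Y,\sigma v')+\Delta(Y+\sigma v',\sigma v'')$. Adding $\sigma v'$ to $Y$ amounts to adding $r^2e_i$ to $\xi_{I'}$. Again by (1) and (4),

$$\big\|\Delta(Y,\sigma v)/\sigma-D_{I'}-D_{I''}\big\|_1\le2|I''|/r=|I|/r .$$

Together, the three steps give

$$\|D_I-D_{I'}-D_{I''}\|_1\le(2N+3)|I|/r. \tag{5}$$

*Singletons.* We have $W_{\{j\}}e_i=\omega_{ji}e_j$. If $\omega_{ji}=1$, then $D_{\{j\}}=h_j$. Otherwise,

$$D_{\{j\}}=-\Delta(X_{\{j\}}-s_Le_j,\ s_Le_j)/s_L,$$

and subtracting $s_Le_j$ amounts to adding $r^2e_i$ to $\xi_{\{j\}}$. In both cases,

$$\|D_{\{j\}}-\omega_{ji}h_j\|_1\le2/r. \tag{6}$$

*The root.* Let $\Gamma(a):=\Delta(s_1W(a+\xi),s_1We_i)/s_1$. The derivative $\partial g/\partial y_i(y)$ is a convex combination of vectors $\Gamma(a)$ with $a\in z+\{0,1\}^N$. By (2), $D_{\rm root}$ is the mean of the vectors $\Gamma(z+pe_i)$ with $0\le p<r^2$. An argument of the first kind and one of the second kind are at $\ell_1$ distance at most $N+r^2\le2r^2$. Therefore (1) and (4) give

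$$\Big\|\frac{\partial g}{\partial y_i}(y)-D_{\rm root}\Big\|_1\le4M/r. \tag{7}$$

The blocks of any one depth have total size $M$. Adding (5) over all blocks of depth less than $L$, (6) over all $j$, and (7), we obtain

$$\Big\|\frac{\partial g}{\partial y_i}(y)-\sum_j\omega_{ji}h_j\Big\|_1\le\frac{((2N+3)L+6)M}{r}\le\frac{7NLM}{r}=\frac M{2N}.$$

The vectors $h_j$ do not depend on $i$, so summing over $i$ completes the proof. □

### 3.3 From Derivatives to Average Distances

We now choose the terminals and bound their average distance under $F$. The size of the construction is governed by

$$\varphi(\alpha,K):=\alpha^2\cdot\log K\cdot\log(\alpha K)\cdot\log(\alpha\log K).$$

**Theorem 6.** *The cardinality and the diameter of $\mathcal X$ are at most $2^{O(\varphi(\alpha,K))}$. There are $t=K^{O(\alpha^2\log\alpha)}$ points $x_1,\dots,x_t\in\mathcal X$, not necessarily distinct, with the following property. Let $\pi$ be the distribution of $x_a$ for a uniform index $a$, and let $\mu$ be the average distance under $\pi$. Then $\mu\ge6\alpha$, and every nonexpansive $F:\mathcal X\to\ell_1^K$ satisfies $\operatorname{avg}_\pi(F)\le\mu/\alpha$.*

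*Proof.* We have $L=O(\log(\alpha K))=O(N)$, and thus $r,Q\le N^{O(1)}$. The cardinality of $\mathcal X$ is at most $M(4Q+1)^{N(2L+1)}$, and its diameter is at most $4(2L+1)s_1MNQ$. Both have logarithm $O(NL\log N)=O(\varphi(\alpha,K))$.

Divide $[0,Q]^N$ into $t:=k^N$ cubes of side $Q/k=2r^4$. Since $k=O(\alpha)$, the number $t$ is as claimed. The centers of the cubes are integral, and we let $x_1,\dots,x_t$ be their images under $s_1W$. Let $U,U'$ be independent and uniform in $[0,Q]^N$, and let $\hat U,\hat U'$ be the centers of their cubes. Then $s_1W\hat U$ has distribution $\pi$.

*The original distances.* The coordinates of $\hat U-\hat U'$ are independent and symmetric, and each has expected absolute value $Q(1-k^{-2})/3\ge Q/4$. Write them as their absolute values times independent uniform signs $\varepsilon_i$. Jensen's inequality, applied for fixed signs, and Khintchine's inequality give

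$$\mathbb E|\langle\hat U-\hat U',\omega_j\rangle|\ge\frac Q4\,\mathbb E\Big|\sum_{i=1}^N\varepsilon_i\Big|\ge\frac Q4\sqrt{N/3}.$$

Consequently,

$$\mu\ge s_1MQ\sqrt N/7. \tag{8}$$

In particular, $\mu\ge Q\ge k\ge6\alpha$.

*The distances under $F$.* Lemmas 4 and 5 show that almost everywhere

$$\sum_{q=1}^K\|\nabla g_q\|_2\le6M\sqrt{\ln K}+M/2\le7M\sqrt{\ln K}.$$

We use the Maurey–Pisier inequality [14]. For a Lipschitz function $f:\mathbb R^N\to\mathbb R$ and independent standard Gaussian vectors $Z,Z'$, it states that

$$\mathbb E|f(Z)-f(Z')|\le\sqrt{\tfrac{\pi}{2}}\;\mathbb E\|\nabla f(Z)\|_2 .$$

(It follows by differentiating $f(Z\cos\theta+Z'\sin\theta)$ along a quarter circle, where position and velocity are independent standard Gaussian vectors.) Let $\Phi$ be the standard normal distribution function. Applied to each coordinate, $Q\Phi$ transforms $Z$ into $U$ and has Lipschitz constant $Q/\sqrt{2\pi}$. Composing each $g_q$ with this map, we get

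$$\mathbb E\|g(U)-g(U')\|_1\le\frac Q2\,\mathbb E\sum_q\|\nabla g_q(U)\|_2\le\frac72MQ\sqrt{\ln K}.$$

The vector $g(U)$ is a convex combination of vectors $F(s_1Wa)/s_1$ with $\|a-U\|_\infty\le r^3$. The coordinates of $U-\hat U$ are independent, with mean zero and variance $Q^2/(12k^2)$. Hence

$$\mathbb E\big\|g(U)-F(s_1W\hat U)/s_1\big\|_1\le MNr^3+\mathbb E\|W(U-\hat U)\|_1\le MNr^3+\frac{MQ}k\sqrt{N/12}.$$

By the triangle inequality and the choice of $k$,

$$\operatorname{avg}_\pi(F)\le s_1MQ\Big(\frac72\sqrt{\ln K}+\frac N{kr}+\frac{\sqrt{N/3}}k\Big)\le5s_1MQ\sqrt{\ln K}.$$

By (8), this is at most $35\mu\sqrt{(\ln K)/N}\le\mu/\alpha$. □

### 3.4 Turning the Point Set into a Network

It remains to make the costs and the intervals uniform. We connect the points by lattice paths and attach many leaves to the terminals.

**Theorem 7.** *Let $\alpha\ge2$ and let $K\ge2$ be an integer.*

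1. *There is a unit instance with $2^{O(\varphi(\alpha,K))}$ nodes in which every list $\mathfrak D\subseteq\mathfrak H$ of at most $K$ scenarios satisfies*
$$\mathrm{OPT}(\mathfrak D)\le\mathrm{LP}(\mathfrak H)/\alpha .$$
*Its nodes form a subset of $\ell_1$ on which every nonexpansive map to $\ell_1^K$ has average distortion at least $\alpha$ for the uniform distribution.*
2. *There is an instance with unit costs and $\mathrm{LP}_K\le\mathrm{LP}(\mathfrak H)/\alpha$ in which $K^{O(\alpha^2\log\alpha)}$ nodes have the interval $[-1,1]$ and all others have $[0,0]$.*

*Proof.* Apply Theorem 6 with $8\alpha$ in place of $\alpha$, so that $\mu\ge48\alpha$. Join every two points of $\mathcal X$ by a shortest path in the lattice $\mathbb Z^M$. The union of these paths is a graph with $n_0=2^{O(\varphi(\alpha,K))}$ nodes whose metric agrees with the $\ell_1$ metric on $\mathcal X$.

For the first part, attach $n_0^2$ leaves to $x_a$ for each index $a$, using a new coordinate direction for each leaf. The resulting graph $G$ is a subgraph of a larger lattice. It has $n=n_0+n_0^2t=2^{O(\varphi(\alpha,K))}$ nodes and at most $2n$ edges.

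Couple a uniform node $v$ with a point $X$ of distribution $\pi$ as follows. If $v$ is a new leaf, let $X$ be its neighbor, and otherwise choose $X$ independently. The expected distance in $G$ between $v$ and $X$ is at most $1+n_0^2/n\le2$. For every nonexpansive map on $G$, the uniform average and the $\pi$-average therefore differ by at most 4.

The identity map into $\ell_1$ thus has uniform average at least $\mu-4$, whereas $\beta_K\le\mu/(8\alpha)+4$. A map that is nonexpansive for the $\ell_1$ metric is also nonexpansive on $G$, so the claim on average distortion follows. Lemma 2 gives

$$\mathrm{LP}(\mathfrak H)\ge n(\mu-4)/2\ge n\mu/4 .$$

Rounding up an optimal fractional solution for $\mathfrak D$ and using Lemma 2 again, we obtain

$$\mathrm{OPT}(\mathfrak D)\le\mathrm{LP}_K+|E|\le n\Big(\frac\mu{8\alpha}+6\Big)\le\frac{n\mu}{4\alpha}.$$

For the second part, attach one leaf for each index $a$, and give the interval $[-1,1]$ to these leaves only. Lemma 2 then gives $\mathrm{LP}(\mathfrak H)\ge t\mu/2$ and $\mathrm{LP}_K\le t(\mu/(8\alpha)+2)\le t\mu/(4\alpha)$. □

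**Corollary 8.** *The following statements hold for all sufficiently large $n$.*

1. *For each $K\ge2$, there is a unit instance with at most $n$ nodes in which every list $\mathfrak D\subseteq\mathfrak H$ of at most $K$ scenarios satisfies*
$$\min\Big\{\frac{\mathrm{LP}(\mathfrak H)}{\mathrm{LP}(\mathfrak D)},\frac{\mathrm{OPT}(\mathfrak H)}{\mathrm{OPT}(\mathfrak D)}\Big\}=\Omega\Big(\frac{\sqrt{\log n}}{\log K\,\log\log n}\Big).$$
2. *For fixed $\alpha\ge2$, both conclusions of Theorem 7(1) hold for an instance with at most $n$ nodes and $K=\exp(\Omega(\sqrt{\log n/\log\log n}))$. The hidden constant and the threshold for $n$ depend on $\alpha$.*

*Proof.* For the first part, let $\alpha:=\eta\sqrt{\log n}/(\log K\log\log n)$ with a small absolute constant $\eta>0$. If $\alpha<2$, there is nothing to prove, as both ratios are at least 1. Otherwise $\log(\alpha K)\le2\log K\log\log n$ and $\log(\alpha\log K)\le\log\log n$. Hence $\varphi(\alpha,K)\le2\eta^2\log n$, and Theorem 7 applies. The second part follows because $\varphi(\alpha,K)=O((\log K)^2\log\log K)$ for fixed $\alpha$ and large $K$. □

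## 4 Scenario Lists of Subpolynomial Length

In view of the Brinkman–Charikar theorem, one might expect that Corollary 8 can be strengthened to $K=n^{\Omega(1)}$ for every fixed factor. We show that this is false.

A finite $\ell_1$ metric is a nonnegative combination of cut metrics. Sampling a few of the cuts preserves long distances, but it can expand short ones enormously. We therefore smooth the cuts before sampling them.

### 4.1 Smoothing a Distribution of Cuts

Let $B(x,R)$ denote the closed ball of radius $R$ around $x$, and put

$$\gamma_x(R):=\ln\frac{|B(x,R)|}{|B(x,R/8)|}.$$

We use the random partitions of Calinescu, Karloff and Rabani [4]. Their local analysis is due to Fakcharoenphol, Rao and Talwar [7] and was sharpened by Mendel and Naor.

**Lemma 9** ([12, Lemma 3.1])**.** *For every finite metric space and every $R>0$, there is a random partition into parts of diameter at most $R$ with the following property. For all $x$ and $0<\rho\le R/8$, the ball $B(x,\rho)$ lies in a single part with probability at least $\exp(-16\rho\,\gamma_x(R)/R)$.*

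In particular, any two points satisfy

$$\Pr[x\text{ and }y\text{ are separated}]\le16\,(1+\gamma_x(R))\,d(x,y)/R. \tag{9}$$

For $d(x,y)>R/8$ this is trivial.

Averaging over random partitions produces Lipschitz maps, as in the work of Lee and Naor [9]. If each point is sent to a representative of its part, the Lipschitz constant depends on $\gamma_x$. We avoid this loss wherever balls grow slowly, by applying a linear contraction inside each part. The remaining points use representatives at an independent and smaller scale. This happens so rarely that the expected loss is constant.

**Lemma 10.** *Let $n$ be sufficiently large. Let $\mathcal Y$ be a set of at most $n$ functions with values in $\{0,1\}$ on a finite probability space, and let $d$ be their $L_1$ distance. There is a map $H$ from $\mathcal Y$ to real functions on this space such that for all $x,y\in\mathcal Y$,*

$$\|H(x)-x\|_{L_1}\le\tfrac1{400},\qquad\|H(x)-H(y)\|_{L_1}\le93\,d(x,y),\qquad\|H(x)-H(y)\|_\infty\le\Lambda\,d(x,y),$$

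*where $\Lambda=n^{O(\log\log\log n/\sqrt{\log\log n})}$.*

*Proof.* Set

$$\nu:=\sqrt{\ln n},\qquad m:=\sqrt{\ln\nu}\ge1,\qquad A:=32m^2,\qquad J:=\lceil(\ln n)/m\rceil .$$

Independently and uniformly, choose $j\in\{J+1,\dots,2J\}$, $j'\in\{2J+1,\dots,3J\}$ and $\tau\in[2,3]$. Put $\rho:=(2A)^{-j}$ and $\rho':=(2A)^{-j'}$. Given these values, draw independent partitions $P$ and $P'$ from Lemma 9 with $R=A\rho$ and $R=\rho'$, respectively.

*Good points.* Call $x$ *good* if $|B(x,2A\rho)|\le\nu\,|B(x,\rho)|$. For fixed $x$, the logarithms of the growth ratios at consecutive scales telescope to at most $\ln n$. Hence

$$\Pr[x\text{ is not good}]\le\frac{\ln n}{J\ln\nu}\le\frac1m,\qquad\mathbb E\,\gamma_x(\rho')\le\frac{\ln n}J\le m. \tag{10}$$

For each value of $\rho$, fix a maximal set $\mathcal N$ of good points with pairwise distances greater than $2\rho$. Call $x$ *active* if $d(x,\mathcal N)\le\tau\rho$. Every good point is active.

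For a part $C\in P$, let $\mathcal N_C:=\{a\in\mathcal N\mid d(a,C)\le3\rho\}$. We claim that $|\mathcal N_C|\le\nu$. If $\mathcal N_C$ is nonempty, take $a\in\mathcal N_C$ with $|B(a,\rho)|$ minimum. The balls of radius $\rho$ around the points of $\mathcal N_C$ are disjoint and lie in $B(a,(A+7)\rho)\subseteq B(a,2A\rho)$. The claim follows because $a$ is good.

*The local linear maps.* The functions in $\mathcal N_C$ divide the probability space into at most $2^\nu$ atoms. Let $T_C$ replace a function by its mean on each atom of probability at least $\rho2^{-\nu}$, and by zero on all other atoms. The latter have total probability at most $\rho$. Thus, for all functions $f$ and all $a\in\mathcal N_C$,

$$\|T_Cf\|_{L_1}\le\|f\|_{L_1},\qquad\|T_Cf\|_\infty\le2^\nu\|f\|_{L_1}/\rho,\qquad\|T_Ca-a\|_{L_1}\le\rho .$$

If $x$ is active and lies in $C\in P$, set $\tilde x:=T_Cx$. Otherwise, let $\tilde x$ be a fixed representative of the part of $P'$ that contains $x$. We define $H(x):=\mathbb E\,\tilde x$.

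The function $\tilde x$ takes values in $[0,1]$. An active point $x\in C$ is within $3\rho$ of $\mathcal N_C$, so $\|\tilde x-x\|_{L_1}\le3\rho+\rho+3\rho=7\rho$. An inactive point moves by at most $\rho'\le\rho$. For large $n$, this proves the first assertion.

*The Lipschitz bounds.* Fix $x,y$ and write $d:=d(x,y)$. There are three cases.

(a) Both points are active and lie in the same part of $P$. Then $\tilde x-\tilde y$ has $L_1$ norm at most $d$ and maximum norm at most $2^\nu d/\rho$.

(b) Exactly one point is active, or both are active and $P$ separates them. The two norms are then at most $d+14\rho$ and $1$. Given $\rho$, the first alternative has probability at most $d/\rho$ by the choice of $\tau$. The second is possible only if some $a\in\mathcal N$ is within $3\rho$ of $x$. In that case $B(a,\rho)\subseteq B(x,A\rho/8)$ and $B(x,A\rho)\subseteq B(a,2A\rho)$, so $\gamma_x(A\rho)\le\ln\nu=m^2$. By (9), the second alternative has probability at most $16(1+m^2)d/(A\rho)\le d/\rho$.

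(c) Both points are inactive, so $x$ is not good. Then $\tilde x=\tilde y$ unless $P'$ separates the points. If it does, the two norms are at most $d+2\rho'$ and $1$.

The event that $x$ is not good is independent of $(\rho',P')$. With (9) and (10), the three cases give

$$\mathbb E\|\tilde x-\tilde y\|_{L_1}\le d+28d+\frac1m\cdot32(1+m)\,d\le93d .$$

Since $\rho,\rho'\ge(2A)^{-3J}$, they also give

$$\mathbb E\|\tilde x-\tilde y\|_\infty\le\big(2^\nu+2+16(1+\ln n)\big)(2A)^{3J}\,d=:\Lambda d .$$

Both bounds pass to $H$ by convexity. Finally, $\ln\Lambda=O(\nu+J\ln A)$, which is of the claimed order. □

### 4.2 Sampling the Smoothed Cuts

The bound on the maximum norm allows us to finish by sampling coordinates, in the manner of Schechtman [17].

**Theorem 11.** *There is an absolute constant $C_0$ such that the following holds for all sufficiently large $n$. Every set of at most $n$ points of $\ell_1$, with any probability distribution $\pi$ of positive average distance, has a nonexpansive map to $\ell_1^K$ of average distortion at most $C_0$, where*

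$$K=n^{O(\log\log\log n/\sqrt{\log\log n})}=n^{o(1)}.$$

*Proof.* Scale the metric $d$ so that $\mathbb E\,d(X,X')=1$. We begin with a standard case distinction (see [1, 15]). Suppose that some ball $B(x_0,1/4)$ has probability at least $1/2$. The nonexpansive function $f:=d(\cdot,x_0)$ has $\mathbb Ef(X)\ge1/2$ by the triangle inequality. Hence $\operatorname{avg}_\pi(f)\ge\frac12(\frac12-\frac14)=\frac18$, and one dimension suffices.

Otherwise, $\Pr[d(X,X')>1/4]\ge1/2$. Write $d$ as a combination of cut metrics with coefficients $\lambda_S\ge0$. Select each set $S$ independently with probability $(1-e^{-\lambda_S})/2$, and represent a point by the parity of the number of selected sets that contain it. This turns the points into $\{0,1\}$-valued functions on a finite probability space, with $L_1$ distance

$$d'(x,y)=\tfrac12\big(1-e^{-d(x,y)}\big)\le d(x,y).$$

Moreover, $\mathbb E\,d'(X,X')\ge(1-e^{-1/4})/4>1/20$.

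Apply Lemma 10 to these functions. Draw $K:=\lceil6\Lambda^2\ln n\rceil$ independent samples $\zeta_1,\dots,\zeta_K$ from the probability space, and set $F_q(x):=H(x)(\zeta_q)/K$. For a fixed pair $x,y$, Hoeffding's inequality shows that

$$\Big|\,\|F(x)-F(y)\|_1-\|H(x)-H(y)\|_{L_1}\Big|\le d'(x,y)/2$$

fails with probability at most $2\exp(-K/(2\Lambda^2))\le2n^{-3}$. We may therefore fix samples for which it holds for all pairs. Then $F/94$ is nonexpansive, and

$$\operatorname{avg}_\pi(F)\ge\tfrac12\,\mathbb E\,d'(X,X')-\tfrac2{400}\ge\tfrac1{50}.$$

This proves the theorem with $C_0=4700$. □

**Corollary 12.** *For $n$ and $K=n^{o(1)}$ as in Theorem 11, every symmetric Hose instance with $n$ nodes satisfies $\mathrm{LP}_K\ge\mathrm{LP}(\mathfrak H)/(2C_0)$.*

*Proof.* We may assume that $\mathrm{LP}(\mathfrak H)>0$. Choose $K^*$ with $\mathrm{LP}_{K^*}=\mathrm{LP}(\mathfrak H)$ and a map $F^*$ that attains $\beta_{K^*}$. Apply Theorem 11 to the set $F^*(V)$ with the image of $\pi$. Composing the two maps shows that $\beta_K\ge\beta_{K^*}/C_0$, and Lemma 2 gives the claim. □

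Corollary 12 is an existence statement. Its proof starts from an optimal embedding $F^*$ and does not give an efficient way to find the list.

## References

[1] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. of the ACM*, 56(2), 2009.

[2] B. Brinkman and M. Charikar. On the impossibility of dimension reduction in $\ell_1$. *J. of the ACM*, 52(5):766–788, 2005.

[3] V. Cacchiani, M. Jünger, F. Liers, A. Lodi, and D. R. Schmidt. Single-commodity robust network design with finite and Hose demand sets. *Math. Program.*, 157(1):297–342, 2016. Theorem numbers refer to the technical report, Universität zu Köln, March 2014.

[4] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. on Computing*, 34(2):358–372, 2005.

[5] C. Chekuri, F. B. Shepherd, G. Oriolo, and M. G. Scutellà. Hardness of robust network design. *Networks*, 50(1):50–54, 2007.

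[6] N. G. Duffield, P. Goyal, A. Greenberg, P. Mishra, K. K. Ramakrishnan, and J. E. van der Merwe. A flexible model for resource management in virtual private networks. In *Proceedings of SIGCOMM*, pages 95–108, 1999.

[7] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. of Computer and System Sciences*, 69(3):485–497, 2004.

[8] T. Figiel, W. B. Johnson, and G. Schechtman. Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, I. *Studia Math.*, 89:79–103, 1988.

[9] J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 160:59–95, 2005.

[10] J. Lindenstrauss. On nonlinear projections in Banach spaces. *Michigan Math. J.*, 11:263–287, 1964.

[11] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15(2):215–245, 1995.

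[12] M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J. of the European Math. Society*, 9(2):253–275, 2007.

[13] A. Naor. Metric dimension reduction: A snapshot of the Ribe program. In *Proceedings of the ICM*, 2018. arXiv:1809.02376.

[14] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, volume 1206 of *Lecture Notes in Math.*, pages 167–241. Springer, 1986.

[15] Y. Rabinovich. On average distortion of embedding metrics into the line. *Discrete & Computational Geometry*, 39(4):720–733, 2008.

[16] O. Regev. Entropy-based bounds on dimension reduction in $L_1$. *Israel J. of Math.*, 195:825–832, 2013.

[17] G. Schechtman. More on embedding subspaces of $L_p$ in $\ell_r^n$. *Compositio Math.*, 61(2):159–169, 1987.

[18] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the AMS*, 108(2):363–369, 1990.

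[19] B. Zeng and L. Zhao. Solving two-stage robust optimization problems using a column-and-constraint generation method. *Oper. Res. Letters*, 41(5):457–461, 2013.
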